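\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\title{Prox-convex values other than one:\\ a threshold between dimensions three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\amin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hm}{\mathcal{H}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\maketitle

\begin{abstract}
\noindent The prox-convexity of a function on a closed set $K\subseteq\R^n$, introduced by Grad and Lara, involves a constant $\alpha>0$ that can be taken equal to $1$ in the convex case. We determine what a value $\alpha\neq1$ means for the proximal point algorithm. If $K$ is connected and $n\le3$, the algorithm reaches a global minimizer in one step from every starting point. For $n\ge4$ this fails for every $\alpha\ne1$. We also find the exact worst-case ratio of consecutive step lengths: for $n\geq4$ it is $1/\max\{1,1/(2\alpha),\alpha-1/2\}$, so that linear convergence is automatic when $|\alpha-1|>1/2$. The threshold comes from a Sard type theorem for the proximity operators of arbitrary functions.

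\medskip
\noindent{\small\emph{Keywords.} Prox-convex function, Proximity operator, Proximal point algorithm, Finite termination, Morse--Sard theorem}
\end{abstract}

\section{Introduction}

This work starts from a detail in the definition of prox-convex functions. These were introduced by Grad and Lara \cite{GL} in order to run the proximal point algorithm without convexity, and they have since been employed for mixed variational inequalities \cite{GL2} and splitting methods \cite{BLT}. Let $K\subseteq\R^n$ be closed, but not necessarily convex. The definition asks that, for each $z\in K$, the problem
\[
 \min_{w\in K}\Big[h(w)+\frac12\|w-z\|^2\Big]
\]
be solvable and that its solution $x$ satisfy
\[
 h(w)-h(x)\ge\alpha\langle z-x,w-x\rangle,\quad\forall\,w\in K.
\]
The constant $\alpha>0$ does not depend on $z$ and is called a prox-convex value of $h$. Convex functions on convex sets admit $\alpha=1$. Other values are reported in \cite[Examples 3.1 and 3.3]{GL}, and in both examples the proximity operator sends the whole of $K$ to the minimizer. We ask whether this is a coincidence. \emph{Can a function with a prox-convex value other than $1$ require more than one proximal step?}

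It is not hard to see that this can happen on a disconnected set and cannot happen on a convex one. For connected sets the answer depends on the dimension: it is no in $\R$, $\R^2$ and $\R^3$, and yes from $\R^4$ on. More precisely, let $q_n(\alpha)$ be the least constant $q\ge0$ such that
\[
 \|x^{k+2}-x^{k+1}\|\le q\,\|x^{k+1}-x^k\|
\]
holds along every proximal sequence of every function with prox-convex value $\alpha$ on a connected closed subset of $\R^n$. We prove that, for $\alpha\ne1$,
\begin{equation}\label{headline}
 q_n(\alpha)=
 \begin{cases}
 0, & \text{if } n\le3,\\
 2\alpha, & \text{if } n\ge4 \text{ and } \alpha<1/2,\\
 1, & \text{if } n\ge4 \text{ and } 1/2\le\alpha\le3/2,\\
 2/(2\alpha-1), & \text{if } n\ge4 \text{ and } \alpha>3/2.
 \end{cases}
\end{equation}

In the convergence analyses of \cite{GL,BLT} the value $\alpha$ enters only through the constants, and the best general rate we know of for the class is the ${\mathcal O}(1/k)$ of \cite[Remark 4.1]{GL}. Finite termination of the proximal point algorithm is classical for convex functions with sharp growth \cite{Ferris}. Here we assume no growth condition, no lower semicontinuity and not even the existence of a minimizer. Rockafellar \cite{Roc} showed that a globally firmly nonexpansive proximity operator comes only from a convex function, and he studied local versions of this fact. In our setting the operator is controlled only on $K$, which may have empty interior.

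The methods come from the theory of critical values. Our counterexamples descend from Whitney's function that is not constant on an arc of critical points \cite{Whi}, and they use a generalized Koch curve in the manner of Assouad \cite{Ass}. The model for the positive result is the work of Ferry \cite{Ferry} and Fu \cite{Fu} on distance functions, whose critical values exhibit the same threshold and the same exponent $(n-1)/2$ as in Theorem \ref{th:sard} below. That theorem concerns arbitrary functions, at points that need not be critical. For convex functions it is a statement about segments on the graph of the conjugate. This special case is close to the results of Ewald, Larman and Rogers \cite{ELR} and of Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} on segments in convex surfaces, and we claim no novelty for it.

The text is arranged as follows. Section \ref{sec:2} fixes the notation and gives two facts from geometric measure theory. In Section \ref{sec:3} we prove the one-step property in dimension at most three and construct the examples in dimension four. Section \ref{sec:4} contains the exact rates for the algorithm.

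\section{Preliminaries}\label{sec:2}

We work in $\R^n$ with the Euclidean inner product and norm. The unit sphere is $\mathbb S^{n-1}$, the Lebesgue measure is $\vol$, and the $s$-dimensional Hausdorff measure is $\Hm^s$. The distance from $s\in\R$ to $\Z$ is written $d(s)$. The indicator function $\delta_K$ equals $0$ on $K$ and $+\infty$ outside $K$.

For a proper function $f:\R^n\to\overline\R$ and $\gamma>0$, let $\prox_{\gamma f}(z)$ be the set of minimizers of $f+\frac1{2\gamma}\|\cdot-z\|^2$. By expanding the squares one sees that $x\in\prox_{\gamma f}(z)$ if and only if $x\in\dom f$ and
\begin{equation}\label{proxineq}
 \gamma\big(f(w)-f(x)\big)\ge\langle z-x,w-x\rangle-\frac12\|w-x\|^2,\quad\forall\,w\in\R^n.
\end{equation}

Throughout, $K\subseteq\R^n$ is closed, $h:\R^n\to\overline\R$ is proper, $K\cap\dom h\ne\emptyset$, and $\prox_h(K,z):=\prox_{h+\delta_K}(z)$. Following \cite[Definition 3.1]{GL}, a number $\alpha>0$ is a \emph{prox-convex value} of $h$ on $K$ if, for each $z\in K$, the set $\prox_h(K,z)$ is nonempty and each of its elements $x$ satisfies
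\begin{equation}\label{B}
 h(w)-h(x)\ge\alpha\langle z-x,w-x\rangle,\quad\forall\,w\in K.
\end{equation}
We denote the set of these values by $V(h,K)$. It is an interval, relatively closed in $]0,+\infty[$, and $h$ is \emph{prox-convex on $K$} when it is nonempty.

In that case $\prox_h(K,\cdot)$ is single-valued and firmly nonexpansive on $K$ by \cite[Proposition 3.3]{GL}. We denote this continuous mapping by $P:K\to K\cap\dom h$. Besides \eqref{B}, the point $x=Pz$ satisfies
\begin{equation}\label{A}
 h(w)-h(x)\ge\langle z-x,w-x\rangle-\frac12\|w-x\|^2,\quad\forall\,w\in K.
\end{equation}
Every minimizer of $h$ on $K$ is fixed by $P$, and \eqref{B} gives the converse. Thus
\begin{equation}\label{fix}
 Pz=z\iff z\in\amin_Kh.
\end{equation}

The next two lemmas are essentially known. We include proofs because we need them in exactly these forms. The first is of Morse--Sard type (compare \cite{Bat,BS,Mor}).

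\begin{lemma}\label{le:flat}
Let $m\ge1$, $A\subseteq\R^m$ and $C>0$. If $g:A\to\R$ satisfies $|g(p)-g(p')|\le C\|p-p'\|^2$ for all $p,p'\in A$, then $\Hm^{m/2}(g(A))=0$.
\end{lemma}

\begin{proof}
We may take $C=1$. After splitting $A$ into bounded parts and extending $g$ by continuity, we may also take $A$ compact. Fix an integer $N\ge1$ and tile $\R^m$ by closed cubes of side $\varepsilon\le1$. The cubes that meet $A$ lie in the closed $\sqrt m\,\varepsilon$-neighborhood $A_\varepsilon$ of $A$. Divide each of them into $N^m$ congruent closed subcubes, and call it \emph{full} if all its subcubes meet $A$.

In a full cube $Q$, any two points of $A$ are joined by a chain in $A$ with at most $N$ steps, consecutive points lying in equal or touching subcubes. Each step has length at most $2\sqrt m\,\varepsilon/N$, so $\diam g(A\cap Q)\le4m\varepsilon^2/N$. There are at most $\varepsilon^{-m}\vol(A_1)$ full cubes.

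Any other cube $Q$ that meets $A$ satisfies $\diam g(A\cap Q)\le m\varepsilon^2$ and has a subcube inside $A_\varepsilon\setminus A$. There are therefore at most $(N/\varepsilon)^m\vol(A_\varepsilon\setminus A)$ such cubes. Altogether,
\[
 \sum_Q\big(\diam g(A\cap Q)\big)^{m/2}\le\Big(\frac{4m}N\Big)^{m/2}\vol(A_1)+m^{m/2}N^m\vol(A_\varepsilon\setminus A).
\]
Since $A$ is compact, the last term tends to $0$ with $\varepsilon$. Let first $\varepsilon\to0$ and then $N\to+\infty$.
\end{proof}

We call $(E,\theta)$ an \emph{admissible pair in $\R^n$ with constant $c_0>0$} if $E\subseteq\R$ is closed, $0\in E=E+1$, the mapping $\theta:E\to\mathbb S^{n-1}$ is continuous and $1$-periodic, and
\begin{equation}\label{snow}
 \|\theta(s)-\theta(s')\|^2\ge c_0\,d(s-s'),\quad\forall\,s,s'\in E.
\end{equation}
Part $(a)$ below is a closed version of the curves in \cite{Ass}.

\begin{lemma}\label{le:snow}
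The following assertions hold.
\begin{itemize}
 \item[$(a)$] For $n\ge4$ there is an admissible pair with $E=\R$ and with $\theta$ H\"older continuous of exponent $1/2$.
 \item[$(b)$] For $n\in\{2,3\}$ there are admissible pairs for which the Hausdorff dimension of $E$ is arbitrarily close to $(n-1)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to find a mapping $\varphi:E\to\R^{n-1}$ with the stated properties. Indeed, we can then scale it so that $\|\varphi\|\le1/2$ and put $\theta=(\varphi,\sqrt{1-\|\varphi\|^2})$.

$(a)$ We work in $\R^3$ and measure distances in the maximum norm, which only affects the constants. Let $L=256$. Running through the grid $\{0,\dots,32\}^2$ row by row, in alternating directions, gives a simple lattice path $\Sigma$ that starts at $(0,0)$, and we stop it after $1020$ edges. Consider the straight path in $\Z^3$ from $(0,0,0)$ to $(L,0,0)$. For each of the $32$ numbers $i\in\{96,98,\dots,158\}$, replace its edge from $(i,0,0)$ to $(i+1,0,0)$ by the detour that goes out along $\{i\}\times\Sigma$, makes one step in the first coordinate and returns along $\{i+1\}\times\Sigma$. The result is a simple path with $256+32\cdot2040=L^2$ edges, which we call the generator. Its detours lie within distance $L/8$ of $(L/2,0,0)$.

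Put $\tau_j=L^{-2j}/4$. We define $1$-periodic simple closed polygons $\varphi_j$, made of edges of the lattice $L^{-j}\Z^3$, each edge being traversed at constant speed in time $\tau_j$. The polygon $\varphi_0$ is a unit square. To obtain $\varphi_{j+1}$, replace each edge of $\varphi_j$ by a copy of the generator in $L^{-j-1}\Z^3$ with the same endpoints, traversed in the same time interval. The midpoint of an edge of $\varphi_j$ has distance at least $L^{-j}/2$ from every other edge, while the detours stay within $L^{-j}/8$ of that midpoint. Hence $\varphi_{j+1}$ is simple.

The uniform distance between $\varphi_j$ and $\varphi_{j+1}$ is at most $L^{-j}$, so the polygons converge to a mapping $\varphi$ lying within $2L^{-j}$ of $\varphi_j$. Moreover, during the time interval of an edge of $\varphi_j$, the curve $\varphi$ stays within $\sum_{i\ge j}L^{-i}/8\le L^{-j}/4$ of that edge.

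Let $d(s-s')>0$ and choose $j\ge1$ with $2\tau_j<d(s-s')\le2\tau_{j-1}$. Edges of $\varphi_j$ corresponding to $s$ and $s'$ are neither equal nor consecutive. They are thus disjoint, and their distance is at least $L^{-j}$. So the distance between $\varphi(s)$ and $\varphi(s')$ is at least $L^{-j}/2=\sqrt{\tau_j}$. By comparison with $\varphi_{j-1}$, it is at most $6L^{-j+1}=12L\sqrt{\tau_j}$. As $2\tau_j<d(s-s')\le2L^2\tau_j$, both required estimates follow.

$(b)$ Let $m=n-1$, let $N\ge2$ be an integer and put $B=4N^2$. Choose a bijection $\iota$ from $D=\{0,2,\dots,2N^m-2\}$ onto $\{0,2,\dots,2N-2\}^m$. The sums $\sum_{j\ge1}e_jB^{-j}$ with $e_j\in D$ form a self-similar Cantor set $E_0\subseteq[0,1/2]$. Its dimension $\ln N^m/\ln B$ tends to $m/2$ as $N\to+\infty$. On $E=E_0+\Z$ define the continuous mapping
\[
 \varphi\Big(k+\sum_{j\ge1}e_jB^{-j}\Big)=\sum_{j\ge1}\iota(e_j)(2N)^{-j},\quad k\in\Z.
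\]
If the digits of $s$ and $s'$ first differ at the place $j$, then $d(s-s')\le B^{1-j}$, whereas
\[
 \|\varphi(s)-\varphi(s')\|\ge2(2N)^{-j}-(2N-2)\sum_{i>j}(2N)^{-i}\ge(2N)^{-j}=B^{-j/2}.\qedhere
\]
\end{proof}

\section{Prox-convex values other than one}\label{sec:3}

In this section we find out when a value $\alpha\ne1$ forces the proximity operator to solve the minimization problem at once.

\subsection{One-step functions and basic properties}

We first give a name to the behavior observed in the introduction.

\begin{definition}
A function $h$ that is prox-convex on $K$ is said to be \emph{one-step on $K$} if $P(K)\subseteq\amin_Kh$.
\end{definition}

For such a function, $Pz$ is the minimizer nearest to $z$. The property can be read off the real-valued function $h\circ P$.

\begin{proposition}\label{pr:basic}
Let $\alpha\in V(h,K)$.
\begin{itemize}
 \item[$(a)$] The function $h$ is one-step on $K$ if and only if $h\circ P$ is constant. In this case $]0,\alpha]\subseteq V(h,K)$.
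 \item[$(b)$] For all $z,z'\in K$,
 \begin{equation}\label{holder}
  \Big|1-\frac1\alpha\Big|\,\big|h(Pz')-h(Pz)\big|\le\frac12\|z'-z\|^2.
 \end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ Necessity is clear. Let $h\circ P$ be constant and $x\in P(K)$. Then \eqref{B}, applied with center $x$ and $w=x$, gives $0=h(x)-h(Px)\ge\alpha\|x-Px\|^2$. By \eqref{fix}, $x$ is a minimizer. The left-hand side of \eqref{B} is then always nonnegative, so \eqref{B} persists when $\alpha$ is decreased.

$(b)$ Put $x=Pz$ and $x'=Pz'$. Take \eqref{A} at $z$ with $w=x'$, and add to it \eqref{B} at $z'$ with $w=x$, divided by $\alpha$. This yields
\[
 \Big(1-\frac1\alpha\Big)\big(h(x')-h(x)\big)\ge\frac12\|x'-x\|^2-\langle z'-z,x'-x\rangle\ge-\frac12\|z'-z\|^2.
\]
Exchanging $z$ and $z'$ gives the other bound.
\end{proof}

This settles the question, in any dimension, for sets that are connected by thin enough subsets.

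\begin{corollary}\label{co:thin}
Assume that any two points of $K$ lie in a connected set $C\subseteq K$ with $\Hm^2(C)=0$, as happens when $K$ is convex. If $V(h,K)$ contains some $\alpha\ne1$, then $h$ is one-step on $K$.
\end{corollary}

\begin{proof}
By \eqref{holder}, the set $h(P(C))$ is connected and $\Hm^1$-null, hence a point. Now apply Proposition \ref{pr:basic}$(a)$.
\end{proof}

\begin{remark}
\begin{itemize}
 \item[$(i)$] The strongly G-subdifferentiable functions of \cite[Definition 3.2]{GL} are strongly quasiconvex on a convex set $K$, and they have the value $1/2$ by the proof of \cite[Proposition 3.7]{GL}. Since they have at most one minimizer, their proximity operators are constant on $K$.
 \item[$(ii)$] The function $h(x)=x^2/2$ is not one-step on $\R$, so $V(h,\R)=\{1\}$. The assertion in \cite[Remark 3.2$(ii)$]{GL} that convex functions admit every value $\alpha\ge1$ thus needs further hypotheses.
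\end{itemize}
\end{remark}

\subsection{Resting points and dimension at most three}

Lemma \ref{le:flat} and \eqref{holder} already cover all connected sets in the plane. To gain one more dimension we consider the points at which a path $\gamma\mapsto\prox_{\gamma f}(z)$ pauses.

\begin{definition}
We call $x$ a \emph{resting point} of a proper function $f:\R^n\to\overline\R$ if there are $z\ne x$ and $0<\gamma_1<\gamma_2$ with $x\in\prox_{\gamma_1f}(z)\cap\prox_{\gamma_2f}(z)$. The number $f(x)$ is then a \emph{resting value} of $f$.
\end{definition}

Resting values are rare, without any regularity assumption on the function.

\begin{theorem}\label{th:sard}
The set of resting values of a proper function $f:\R^n\to\overline\R$ is at most countable if $n=1$, and it is $\Hm^{(n-1)/2}$-null if $n\ge2$.
\end{theorem}

\begin{proof}
For positive rationals $r$ and $a<b$, let $\Gamma(a,b,r)$ be the set of pairs $(x,v)\in\dom f\times\R^n$ such that $\|v\|=r$ and
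\begin{equation}\label{gamma}
 \gamma\big(f(w)-f(x)\big)\ge2\langle v,w-x\rangle-\frac12\|w-x\|^2,\quad\forall\,w\in\R^n,\ \forall\,\gamma\in\{a,b\}.
\end{equation}
Every resting point $x$ occurs in one of these countably many sets. Indeed, \eqref{proxineq} holds for all $\gamma\in[\gamma_1,\gamma_2]$, being affine in $\gamma$. Multiply it by some $t\in\,]0,1]$ for which $v=t(z-x)/2$ has rational norm. As $t\le1$, we obtain \eqref{gamma} for any rationals $a<b$ in $[t\gamma_1,t\gamma_2]$. It is therefore enough to treat one set $\Gamma=\Gamma(a,b,r)$.

To a pair $(x,v)\in\Gamma$ we attach the point $y=x+v$, in the spirit of Minty's parametrization \cite{Min}. For a second pair $(x',v')\in\Gamma$ write $\Delta x=x'-x$, $\Delta v=v'-v$, $\Delta y=y'-y$ and $\Delta f=f(x')-f(x)$. From \eqref{gamma},
\begin{equation}\label{two}
 a\,\Delta f\ge2\langle v,\Delta x\rangle-\frac12\|\Delta x\|^2,\qquad
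 -b\,\Delta f\ge-2\langle v',\Delta x\rangle-\frac12\|\Delta x\|^2.
\end{equation}
The sum of these inequalities reads
\[
 (b-a)\Delta f\le2\langle\Delta v,\Delta x\rangle+\|\Delta x\|^2=\|\Delta y\|^2-\|\Delta v\|^2.
\]
Since the two pairs can be exchanged, we get
\begin{equation}\label{key}
 (b-a)|\Delta f|+\|\Delta v\|^2\le\|\Delta y\|^2.
\end{equation}
In particular, $\|\Delta v\|\le\|\Delta y\|$ and $\|\Delta x\|\le2\|\Delta y\|$.

Next we show that the points $y$ lie locally on a Lipschitz hypersurface. From $\|v\|=\|v'\|$ we have $\langle v,\Delta v\rangle\le0$. Together with the first inequality of \eqref{two} and with \eqref{key}, this gives
\begin{equation}\label{normal}
 \langle v,\Delta y\rangle\le\langle v,\Delta x\rangle\le\frac a2|\Delta f|+\frac14\|\Delta x\|^2\le M\|\Delta y\|^2,
\end{equation}
where $M=1+a/(2b-2a)$. Put $\varepsilon=r/(2M+2)$ and split $\Gamma$ into countably many parts, in each of which the points $y$ have mutual distances at most $\varepsilon$. Fix a part and a pair $(x_0,v_0)$ in it. For any two pairs of this part, \eqref{normal} and $\|v_0-v\|\le\varepsilon$ imply
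\[
 \langle v_0,\Delta y\rangle=\langle v,\Delta y\rangle+\langle v_0-v,\Delta y\rangle\le(M+1)\varepsilon\|\Delta y\|=\frac r2\|\Delta y\|.
\]
By exchanging the pairs, $|\langle v_0,\Delta y\rangle|\le\frac12\|v_0\|\|\Delta y\|$. The orthogonal projection $\pi$ onto the hyperplane $v_0^\perp$ thus satisfies $\|\pi\Delta y\|^2\ge\frac34\|\Delta y\|^2$, and \eqref{key} yields
\[
 |f(x')-f(x)|\le\frac4{3(b-a)}\,\|\pi y'-\pi y\|^2.
\]
Hence $g(\pi y):=f(x)$ is a well-defined function on a subset of $v_0^\perp$. If $n=1$, it takes a single value. If $n\ge2$, its range is $\Hm^{(n-1)/2}$-null by Lemma \ref{le:flat} with $m=n-1$.
\end{proof}

We can now prove the positive half of the main result.

\begin{theorem}\label{th:three}
Assume that $V(h,K)$ contains some $\alpha\ne1$.
\begin{itemize}
 \item[$(a)$] The set $h(P(K))$ is at most countable if $n=1$, and it is $\Hm^{(n-1)/2}$-null if $n\ge2$.
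 \item[$(b)$] If $K$ is connected and $n\le3$, then $h$ is one-step on $K$. In particular, $\amin_Kh\ne\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Let $f=h+\delta_K$, $z\in K$ and $x=Pz$. By \eqref{A} and \eqref{B}, inequality \eqref{proxineq} holds for $\gamma=1$ and for $\gamma=1/\alpha$ (see also \cite[Proposition 3.5]{GL}). If $z\ne x$, then $h(x)$ is a resting value of $f$. If $z=x$, then $h(x)=\min_Kh$ by \eqref{fix}. The claim follows from Theorem \ref{th:sard}.

$(b)$ The function $h\circ P$ is continuous by \eqref{holder}, so $h(P(K))$ is an interval. As $(n-1)/2\le1$, it has length zero by $(a)$. Proposition \ref{pr:basic}$(a)$ applies.
\end{proof}

On these sets, prox-convexity with a value larger than $1$ is therefore only a growth condition.

\begin{corollary}\label{co:growth}
Let $K$ be convex, or let $K$ be connected and $n\le3$.
\begin{itemize}
 \item[$(a)$] If $V(h,K)\ne\emptyset$, then it is $\{1\}$, or $]0,\overline\alpha]$ for some $\overline\alpha>0$, or $]0,+\infty[$.
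 \item[$(b)$] A number $\alpha>1$ belongs to $V(h,K)$ if and only if there is a mapping $p:K\to\amin_Kh$ with
 \begin{equation}\label{growth}
  h(w)-\min_Kh\ge\alpha\langle z-p(z),w-p(z)\rangle,\quad\forall\,z,w\in K.
 \end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
If a value other than $1$ exists, then $h$ is one-step. This gives $(a)$, by Proposition \ref{pr:basic}$(a)$, and the necessity in $(b)$, with $p=P$. Conversely, the left-hand side of \eqref{growth} is nonnegative, so \eqref{growth} also holds with $1$ in place of $\alpha$. Then \eqref{A} holds for $x=p(z)$, strictly when $w\ne x$. Thus $\prox_h(K,z)=\{p(z)\}$, and \eqref{growth} is \eqref{B}.
\end{proof}

\begin{example}
Let $K=[0,1]$ and $h(x)=x(3+\sin10x)$. As $h(w)\ge2w$ on $K$, condition \eqref{growth} holds with $p\equiv0$ and $\alpha=2$. However, $h(0)=0$, $h(\pi/4)=\pi$ and $h(3\pi/10)=9\pi/10$. A smooth prox-convex function may thus be neither quasiconvex nor semistrictly quasiconvex (compare \cite[Remark 3.7]{GL}).
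\end{example}

\subsection{Spirals and dimension at least four}

To show that Theorem \ref{th:three} is optimal, we restrict the squared distance from a ball to a rough spiral that winds onto the ball. Each proximal step will advance by one turn of the spiral.

\begin{theorem}\label{th:spiral}
Let $(E,\theta)$ be an admissible pair in $\R^n$ with constant $c_0$. Let $\lambda\in\,]0,1[$, $\mu>0$ and $R\ge0$ satisfy
\begin{equation}\label{param}
 \frac\lambda2<\mu<1+\frac\lambda2,\qquad c_0\lambda^3(R+\lambda)\ge2(1-\lambda).
\end{equation}
Put $c=(1-\lambda)/\lambda$, $\beta=2c\mu/(1+\lambda)$, $\xi(s)=(R+\lambda^s)\theta(s)$ and
\[
 K=\{\xi(s):s\in E,\ s\ge0\}\cup R\,\theta(E),\qquad h(x)=\frac\beta2\big(\max\{\|x\|-R,0\}\big)^2.
\]
Then $K$ is compact, it is connected if $E=\R$, and
\[
 V(h,K)=\Big[\mu,\frac\mu\lambda\Big],\qquad P\xi(s)=\xi(s+1),\quad\forall\,s\in E,\ s\ge0.
\]
\end{theorem}

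\begin{proof}
By periodicity, $K$ is the closure of the bounded set $\{\xi(s):s\in E,\ s\ge0\}$. This proves the topological claims. A point $z\in R\,\theta(E)$ minimizes $h$, so $\prox_h(K,z)=\{z\}$ and \eqref{B} holds at $z$ for every $\alpha$.

The other points of $K$ are $z=\xi(s-1)$ with $s\in E$, $s\ge1$. Fix one, and put $x=\xi(s)$ and $t=\lambda^s\le1$, so that $z-x=ct\,\theta(s)$. For $a>0$, $b\ge0$ and $w\in K$ consider
\[
 G(w)=h(w)-h(x)-a\langle z-x,w-x\rangle+\frac b2\|w-x\|^2.
\]
Two choices of $(a,b)$ matter.
\begin{itemize}
 \item[(I)] For $(a,b)=(1,1)$, we have $\prox_h(K,z)=\{x\}$ if and only if $G>0$ on $K\setminus\{x\}$.
 \item[(II)] For $(a,b)=(\alpha,0)$, inequality \eqref{B} holds if and only if $G\ge0$ on $K$.
\end{itemize}

Write $w=(R+\rho t)\theta(s+\sigma)$, where $s+\sigma\in E$ and $\rho\in\{0,\lambda^\sigma\}$. By \eqref{snow},
\[
 \omega:=1-\langle\theta(s),\theta(s+\sigma)\rangle=\frac12\|\theta(s+\sigma)-\theta(s)\|^2\ge\frac{c_0}2\,d(\sigma).
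\]
We have $h(w)-h(x)=\frac\beta2t^2(\rho^2-1)$, $\|w-x\|\ge t|\rho-1|$ and
\[
 \langle z-x,w-x\rangle=ct^2(\rho-1)-ct(R+\rho t)\,\omega.
\]
Since $t\le1$, it follows that
\begin{equation}\label{lower}
 t^{-2}G(w)\ge Q(\rho)+ac(R+\rho)\,\omega,
\end{equation}
with equality when $\omega=0$, where
\[
 Q(\rho):=\frac\beta2(\rho^2-1)-ac(\rho-1)+\frac b2(\rho-1)^2=\frac{\beta+b}2(\rho-1)(\rho-\rho_0)
\]
for a suitable $\rho_0\in\R$. Direct substitution gives
\begin{equation}\label{ends}
 Q(\lambda)=c(1-\lambda)\Big(a+\frac{b\lambda}2-\mu\Big),\qquad Q\Big(\frac1\lambda\Big)=c^2\Big(\frac\mu\lambda-a+\frac b2\Big).
\end{equation}
The points $w=\xi(s\pm1)$ have $\omega=0$ and $\rho=\lambda^{\pm1}$. Hence \eqref{B} can hold only if $\mu\le\alpha\le\mu/\lambda$, which we assume in case (II) from now on.

Both numbers in \eqref{ends} are then nonnegative in case (II), and by \eqref{param} they are positive in case (I). So $\rho_0\in[\lambda,1/\lambda]$, and $\rho_0$ is an interior point of this interval in case (I). If $\rho\notin\,]\lambda,1/\lambda[$, then $Q(\rho)\ge0$, strictly in case (I), and \eqref{lower} gives the required sign of $G(w)$.

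There remain the points with $\rho=\lambda^\sigma$ and $0<|\sigma|<1$, as $\sigma=0$ corresponds to $w=x$. Let $\rho_1=\lambda$ if $\sigma>0$, and $\rho_1=1/\lambda$ if $\sigma<0$. Then $\rho$ lies between $1$ and $\rho_1$, and $(\rho-1)(\rho_1-\rho_0)\ge0$. Therefore
\[
 (\rho-1)(\rho-\rho_0)\ge-|\rho-1|\,|\rho-\rho_1|\ge-\frac{c^2}\lambda\,d(\sigma).
\]
For the last step, note that both factors are at most $c$. One of them is at most $(c/\lambda)d(\sigma)$, because $\sigma\mapsto\lambda^\sigma$ is Lipschitz on $[-1,1]$ with constant $\lambda^{-1}\ln(1/\lambda)\le c/\lambda$.

Furthermore, $\beta+b<2a/\lambda$ in both cases. In case (I), the bound $\mu<1+\lambda/2$ gives $\beta+1<2/(\lambda+\lambda^2)$. In case (II), $\beta/\alpha\le\beta/\mu=2c/(1+\lambda)<2/\lambda$. Inserting these estimates and $\rho\ge\lambda$ into \eqref{lower}, we obtain
\[
 t^{-2}G(w)>ac\,d(\sigma)\Big(\frac{c_0(R+\lambda)}2-\frac c{\lambda^2}\Big)\ge0
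\]
by \eqref{param}. This completes the verification of (I) and (II).
\end{proof}

The negative half of the main result follows by choosing the parameters.

\begin{corollary}\label{co:four}
Let $\alpha>0$, $\alpha\ne1$.
\begin{itemize}
 \item[$(a)$] For $n\ge4$ there are a compact connected set $K\subseteq\R^n$ and a continuously differentiable function $h$ such that $\alpha\in V(h,K)$, $1\notin V(h,K)$, and some sequence $\{P^kz\}_k$ contains no minimizer of $h$ on $K$.
 \item[$(b)$] If $1/2\le\alpha\le3/2$, then in $(a)$ one can take for $K$ a simple arc with $\Hm^2(K)<+\infty$ and for $h$ a positive multiple of $\|\cdot\|^2$.
 \item[$(c)$] For $n\in\{2,3\}$ there are compact sets $K\subseteq\R^n$ and functions $h$ with $\alpha\in V(h,K)$ for which the Hausdorff dimension of $h(P(K))$ is arbitrarily close to $(n-1)/2$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $\lambda\in\,]0,1[$ with $\lambda/2<\alpha$ and $\lambda\alpha<1+\lambda/2$. We can then choose $\mu$ with
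\begin{align*}
 \max\{\lambda\alpha,\lambda/2\}&<\mu<\min\{\alpha,\lambda\}&&\text{if }\alpha<1,\\
 \max\{\lambda\alpha,1\}&<\mu<\min\{\alpha,1+\lambda/2\}&&\text{if }\alpha>1.
\end{align*}
The interval $[\mu,\mu/\lambda]$ contains $\alpha$ but not $1$, and \eqref{param} holds for large $R$. Theorem \ref{th:spiral} with the pair of Lemma \ref{le:snow}$(a)$ gives $(a)$, since $h(P^k\xi(0))=\beta\lambda^{2k}/2>0=\min_Kh$. With the pairs of Lemma \ref{le:snow}$(b)$ it gives $(c)$, since $h(P(K))=\{0\}\cup\{\beta\lambda^{2s}/2:s\in E,\ s\ge1\}$ has the same dimension as $E$.

In the situation of $(b)$ every $\lambda\in\,]0,1[$ is allowed, and for $\lambda$ close to $1$ condition \eqref{param} holds with $R=0$. Then $\xi$ extends to a continuous bijection from $[0,+\infty]$ onto $K$. Being $1/2$-H\"older on $[0,1]$, it maps this interval onto a set of finite $\Hm^2$-measure. Finally, $\xi([k,k+1])=\lambda^k\xi([0,1])$, so $\Hm^2(K)<+\infty$.
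\end{proof}

\begin{remark}\label{re:sharp}
\begin{itemize}
 \item[$(i)$] By $(b)$, the condition $\Hm^2(C)=0$ in Corollary \ref{co:thin} cannot be relaxed to $\Hm^2(C)<+\infty$. By $(c)$, the exponent in Theorems \ref{th:sard} and \ref{th:three} cannot be lowered for $n\in\{2,3\}$. For $n\ge4$ the resting values can fill an interval.
 \item[$(ii)$] Connectedness is needed in Theorem \ref{th:three}$(b)$ even for $n=1$. The set $E=\Z$ with a constant $\theta$ is admissible for every $c_0$, so Theorem \ref{th:spiral} applies to $K=\{0\}\cup\{\lambda^k:k\ge0\}$.
 \item[$(iii)$] The functions in Corollary \ref{co:four}$(a)$ are convex on $\R^n$ and still do not have the value $1$ on $K$. This does not contradict \cite[Proposition 3.4]{GL}, which requires $K$ to be convex.
\end{itemize}
\end{remark}

\section{Exact rates for the proximal point algorithm}\label{sec:4}

We turn to the algorithm of \cite{GL}, that is,
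\begin{equation}\label{ppa}
 x^0\in K,\qquad x^{k+1}=Px^k,\quad k\ge0.
\end{equation}
Even when it does not stop after one step, the prox-convex values control its speed. As a function may have several values, we allow two of them, possibly equal. For $0<\alpha_1\le\alpha_2$ put
\[
 q(\alpha_1,\alpha_2):=\Big(\max\Big\{\frac{\alpha_2}{\alpha_1},\ \frac1{2\alpha_1},\ \alpha_2-\frac12\Big\}\Big)^{-1}\in\,]0,1].
\]
This number is smaller than $1$ unless $\alpha_1=\alpha_2\in[1/2,3/2]$.

\begin{theorem}\label{th:rate}
Let $K\subseteq\R^n$ be any closed set, let $\alpha_1\le\alpha_2$ belong to $V(h,K)$, and let $q=q(\alpha_1,\alpha_2)$. Then every sequence \eqref{ppa} satisfies
\begin{equation}\label{contr}
 \|x^{k+2}-x^{k+1}\|\le q\,\|x^{k+1}-x^k\|,\quad\forall\,k\ge0.
\end{equation}
If $q<1$, the sequence converges to some $\overline x\in\amin_Kh$, and for all $k\ge0$
\[
 \|x^k-\overline x\|\le\frac{q^k}{1-q}\|x^1-x^0\|,\qquad
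 h(x^{k+1})-h(\overline x)\le\frac{\alpha_1q^{2k+1}}{1-q}\|x^1-x^0\|^2.
\]
\end{theorem}

\begin{proof}
Put $u=x^k-x^{k+1}$, $u'=x^{k+1}-x^{k+2}$ and $D=h(x^{k+1})-h(x^{k+2})$. Inequalities \eqref{B} and \eqref{A} with $z=w=x^{k+1}$ give
\[
 D\ge\alpha_2\|u'\|^2,\qquad D\ge\frac12\|u'\|^2.
\]
With $z=x^k$ and $w=x^{k+2}$ they give
\[
 D\le\alpha_1\langle u,u'\rangle,\qquad D\le\langle u,u'\rangle+\frac12\|u'\|^2.
\]
Comparing the lower bounds with the upper ones, we find $\|u'\|^2\le q\langle u,u'\rangle$, and \eqref{contr} follows.

If $q<1$, summing the geometric series shows that $\{x^k\}_k$ converges to some $\overline x\in K$ with the stated estimate. Since $P$ is continuous, $P\overline x=\overline x$, so $\overline x$ is a minimizer by \eqref{fix}. Finally, \eqref{B} with $z=x^k$ and $w=\overline x$ yields $h(x^{k+1})-h(\overline x)\le\alpha_1\|x^k-x^{k+1}\|\,\|x^{k+1}-\overline x\|$.
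\end{proof}

The spirals show that this constant cannot be lowered, and we arrive at the main result. Formula \eqref{headline} is its case $\alpha_1=\alpha_2$.

\begin{theorem}\label{th:main}
Let $0<\alpha_1\le\alpha_2$ with $(\alpha_1,\alpha_2)\ne(1,1)$. Consider the least $q\ge0$ such that \eqref{contr} holds for all connected closed sets $K\subseteq\R^n$, all functions $h$ with $\alpha_1,\alpha_2\in V(h,K)$ and all $x^0\in K$. It equals $0$ if $n\le3$, and it equals $q(\alpha_1,\alpha_2)$ if $n\ge4$.
\end{theorem}

\begin{proof}
For $n\le3$, Theorem \ref{th:three}$(b)$ and \eqref{fix} give $x^k=x^1$ for all $k\ge1$.

For $n\ge4$, the upper bound is Theorem \ref{th:rate}. Let $0<\lambda<q(\alpha_1,\alpha_2)$. Then $\lambda\alpha_2<\alpha_1$, $\lambda/2<\alpha_1$ and $\lambda\alpha_2<1+\lambda/2$, so there is a number $\mu$ with
\[
 \max\{\lambda\alpha_2,\lambda/2\}<\mu<\min\{\alpha_1,1+\lambda/2\}.
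\]
Apply Theorem \ref{th:spiral} with the pair of Lemma \ref{le:snow}$(a)$ and a large $R$. The set $K$ is compact and connected, and $\alpha_1,\alpha_2\in[\mu,\mu/\lambda]=V(h,K)$. From $x^0=\xi(0)$ the algorithm produces $x^k=(R+\lambda^k)\theta(0)$, whose consecutive step lengths have the ratio $\lambda$. It remains to let $\lambda$ increase to $q(\alpha_1,\alpha_2)$.
\end{proof}

\begin{remark}
For $n\ge4$ and $\alpha\in[1/2,3/2]$, the worst-case order ${\mathcal O}(1/k)$ for the function values cannot be improved, even on arcs. Given a large $k$, use in the last proof $\alpha_1=\alpha_2=\alpha$, $\lambda=1-1/k$ and $R=0$. Then $x^0$ has distance $1$ from the minimizer $0$, and $\mu>\lambda\alpha$ gives
\[
 h(x^k)-\min_Kh=\frac{(1-\lambda)\mu}{\lambda(1+\lambda)}\,\lambda^{2k}\ge\frac\alpha{2k}\Big(1-\frac1k\Big)^{2k}\ge\frac\alpha{32k}.
\]
\end{remark}

\begin{remark}
The version of prox-convexity with a stepsize $\gamma>0$ used in \cite[Definition 2.1]{BLT} amounts to $\alpha\in V(\gamma h,K)$. For each fixed stepsize, our results apply to it after replacing $h$ by $\gamma h$.
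\end{remark}

\section{Conclusions and future work}

On convex sets, and on all connected closed sets in dimension at most three, only the prox-convex value $1$ allows the proximal point algorithm to take more than one step. From dimension four on, every value does. The worst-case ratio of consecutive step lengths is then the same on connected sets as on arbitrary closed sets, and it is smaller than $1$ exactly when $|\alpha-1|>1/2$.

For $|\alpha-1|>1/2$ our connected examples have a continuum of minimizers. We do not know whether the constants in \eqref{headline} remain optimal in a fixed dimension $n\ge4$ when the minimizer is required to be unique. It would also be of interest to locate the threshold when the squared norm is replaced by a Bregman distance of low regularity.

\end{document}
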